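# The Alignment Staircase of Graph Neural Networks: How High Can KTA Rise and at What Depth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-target alignment (KTA) has been proposed as a test of whether a Graph Neural Network (GNN) learns features, and graph transformers score higher on it than most message-passing networks. Yet a score is hard to interpret without knowing how high the architecture allows it to be. We determine this maximum, over all widths, layer functions and weights, when the label depends on a graph-level quantity that biases each node by an amount of order $\varepsilon$. The answer is given by a birthday problem. Mark each node with probability $\varepsilon^2$, and let $M$ be the largest number of marked nodes in one receptive field. On any sequence of graphs, the maximal KTA of every label converges to that of its best degree-$k$ polynomial approximation if and only if $M=k$ with probability tending to one. As a result, KTA rises with depth in discrete steps. For majority labels the steps are $3/4,\ 55/64,\ 231/256,\dots$, although accuracy already tends to one at depth zero. We locate every step on stochastic block models, Ramanujan graphs and grids. For a given receptive field size, the first two are the best possible and grids are the worst.

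## 1. Introduction

Test accuracy often fails to separate GNNs whose representations transfer very differently. Wen et al. (2026) therefore measure the KTA of the pooled representation while varying the initialization scale. They interpret a value that stays low as a sign of the kernel regime. In their experiments, most message-passing neural networks (MPNNs) have lower KTA than graph transformers, and KTA predicts transfer better than accuracy does.

However, a low KTA has two possible causes. Training may have failed to find an aligned representation, or the architecture may not contain one. Standard expressivity results do not distinguish the two, since a network can classify perfectly and still be poorly aligned. This leads to three questions: *(1) What is the highest KTA that a given architecture can reach on a given graph? (2) How does it change with depth and graph structure? (3) Which design choices can raise it?*

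We answer them in a version of the signal-noise model of Wen et al. in which the margin of the majority varies from graph to graph. We find that: (1) a pooled representation can carry only a polynomial of the margin, whose degree is set by a simple random experiment on the graph; (2) this degree increases at sharp depth thresholds, and it governs both KTA and transfer by a least-squares probe; (3) wider or more elaborate layers cannot raise it, while larger or less overlapping receptive fields can. Our contributions are:

- **New characterization:** We give a necessary and sufficient condition for each level of the maximal KTA. It holds for every graph and every pattern of receptive fields, and covers classification and regression.
- **New insights:** We compute the whole depth profile on three graph families. On block models and Ramanujan graphs, linear propagation between two node-wise maps attains it, so no other MPNN does asymptotically better.

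## 2. Preliminaries

We first fix notation, and then describe the networks and the metric.

### 2.1. Notations

Graphs have node set $V$ with $|V|=n$, and limits are taken as $n\to\infty$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $\mathbf J$ for the all-ones matrix. The symbol $\lesssim$ hides constants independent of $n$, $\varepsilon$ and the network.

### 2.2. Graph Neural Networks and Receptive Fields

The final state $\mathbf h_u$ of node $u$ depends on the features in a *receptive field* $B_u\subseteq V$. In an $L$-layer MPNN, $B_u$ is the ball of radius $L$ around $u$. With global attention, $B_u=V$. The graph representation is

$$\mathbf Z=\sum_{u\in V}\mathbf h_u,$$

and it is passed to a linear classifier. Mean readout differs only by a constant factor.

### 2.3. Kernel-Target Alignment

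Let $\mathbf Y$ be the label, one-hot encoded for classification. As the test set grows, centered KTA (Cristianini et al., 2001; Cortes et al., 2012) converges to

$$\mathrm{KTA}(\mathbf Z,\mathbf Y)=\frac{\|\mathrm{Cov}(\mathbf Z,\mathbf Y)\|_F^2}{\|\mathrm{Cov}\,\mathbf Z\|_F\,\|\mathrm{Cov}\,\mathbf Y\|_F}.\tag{1}$$

We set it to zero for constant $\mathbf Z$. Its supremum over all representations with the given receptive fields is denoted $\mathrm{KTA}^*(\mathbf Y)$. This number bounds every point of an initialization sweep, at every training epoch.

## 3. Our Collision Framework

Suppose each graph has a hidden parameter $T\in[-1,1]$ that determines its label and gives each node a bias $\varepsilon T$. Our framework has two ingredients.

The first depends only on the receptive fields and $\varepsilon$. Form a random set $U\subseteq V$ by marking each node independently with probability $\varepsilon^2$. The *collision number* is

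$$M=\max_{u\in V}|U\cap B_u|.\tag{2}$$

The second depends only on the label. Let $\Pi_k$ be the coordinatewise $L^2$ projection onto polynomials in $T$ of degree at most $k$, and set

$$\kappa_k(\mathbf Y)=\frac{\|\mathrm{Cov}\,\Pi_k\mathbf Y\|_F}{\|\mathrm{Cov}\,\mathbf Y\|_F}.\tag{3}$$

These numbers are nondecreasing, from $\kappa_0=0$ to the limit $\kappa_\infty=1$.

To see why the two are related, consider a product of $j$ node signals. Its mean is $(\varepsilon T)^j$ and its variance is about one. To recover $T^j$, the readout must average far more than $\varepsilon^{-2j}$ well-spread products, each computed inside a single receptive field. The same supply of $j$-sets is what makes $U$ likely to contain one of them.

## 4. Theoretical Results

We now show that the collision number determines the maximal KTA.

### 4.1. Assumptions

**(1) Node-level:** Following Wen et al. (2026) and Huang et al. (2025), node $v$ has a type $z_v\in\{\pm1\}$ and features $[z_v\boldsymbol\mu,\boldsymbol\xi_v]$, where $\boldsymbol\mu\ne0$ and $\boldsymbol\xi_v$ is independent noise. Given $T$, the types are i.i.d. with mean $\varepsilon T$. The *margin scale* $\varepsilon\in(0,1/2]$ may depend on $n$.

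**(2) Graph-level:** Each sample draws its own $T$ uniformly from $[-1,1]$. The label is $\mathbf Y=\psi(T)$, for a fixed nonconstant square-integrable $\psi$. The samples share one arbitrary graph, except in the block model of Section 5.2. We call $\mathrm{sign}(T)$ the *majority label*: when $n\varepsilon^2\to\infty$, it equals the majority type with probability tending to one. Wen et al. bound the margin away from zero, whereas we allow narrow majorities.

**(3) Model-level:** The state $\mathbf h_u$ has any finite width. It is any measurable function of the types in $B_u$ and of a variable $\omega$ independent of $(T,\mathbf z)$, which collects the noise features and the network's own randomness. The function may depend on $u$, and $\mathbf Z$ must be square-integrable. MPNNs with node-identifying positional encodings and unrestricted layers compute all functions of their receptive fields (Loukas, 2020). Our constructions use only the local part of $\omega$.

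### 4.2. Collisions Determine the Maximal KTA

**Theorem 4.1.** *(Collision law). Take any sequence of receptive fields and margin scales, and fix an integer $k\ge0$.*

1. *If $\Pr(M\ge k)\to1$, then $\liminf\mathrm{KTA}^*(\mathbf Y)\ge\kappa_k(\mathbf Y)$ for every label.*
2. *If $\Pr(M\le k)\to1$, then $\limsup\mathrm{KTA}^*(\mathbf Y)\le\kappa_k(\mathbf Y)$ for every label.*
3. *$\mathrm{KTA}^*(\mathbf Y)\to\kappa_k(\mathbf Y)$ holds for every label if and only if $\Pr(M=k)\to1$.*

**Remark 4.2.** A receptive field of size $b$ can express monomials of degree $b$, and $b$ may be a power of $n$. The usable degree can nevertheless be a small constant. Moreover, the node states may be arbitrarily large and cancel in the readout, so they cannot be bounded one at a time. Our proof instead uses an exact identity for the derivatives of the pooled function. All proofs are in Appendix A.

## 5. Consequences

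We apply the theorem to three questions. **Q1**: What does the maximal KTA record that accuracy does not? **Q2**: Where do the steps occur on specific graphs? **Q3**: Which designs move them?

### 5.1. Q1: One Integer Governs KTA and Transfer

> **Key Takeaway:** Accuracy can saturate at $M=1$, while the maximal KTA and the best linear transfer keep improving with $M$.

Let the *$C$-class label* record which of $C$ equal subintervals of $[-1,1]$ contains $T$.

**Corollary 5.1.** *Suppose $\Pr(M=k)\to1$ with $k\ge1$.*

1. *For the majority and $C$-class labels, a network without message passing has accuracy tending to one.*
2. *For the majority label, with $i=\lceil k/2\rceil$,*
$$\mathrm{KTA}^*\to1-16^{-i}\binom{2i}{i}^2 .$$
3. *For the $C$-class label, the limit of $\mathrm{KTA}^*$ is at most $\sqrt{k/(C-1)}$. It equals $(1-C^{-2})/\sqrt{C-1}$ when $k=1$.*
4. *For any other scalar label $Y'$, the best $R^2$ of a least-squares probe, over all frozen representations, tends to $\kappa_k(Y')$.*

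For example, with ten classes and $k=1$, accuracy tends to one while the maximal KTA tends to $0.33$. Thus a KTA that is low at every initialization scale does not by itself show that training stayed in the kernel regime. On the other hand, the maximal KTA and the best transfer are both nondecreasing in $k$. This is consistent with the correlation observed by Wen et al.

### 5.2. Q2: Impact of Depth and Graph Structure

> **Key Takeaway:** The maximal KTA is a staircase in the size of the receptive field. Expanders climb it first and grids climb it last.

Let $\varepsilon=n^{-a}$ with $0<a<1/2$. The parameter $c>0$ below is the exponent of the receptive field size. For $c<2a$, define

$$k_{\rm exp}=\Big\lfloor\frac1{2a-c}\Big\rfloor,\qquad k_{\rm grid}=\Big\lfloor\frac{1-c}{2a-c}\Big\rfloor,$$

where we exclude the values of $c$ at which the relevant ratio is an integer. For $c\ge2a$, set both to $\infty$.

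In the *stochastic block model* (SBM), each sample has its own graph. Given the types, edges appear independently, with probability $p$ within a type and $s$ across types. A node's state may depend on its $L$-hop neighborhood, the types in it, and $\omega$. A $\Delta$-regular graph is *Ramanujan* if all adjacency eigenvalues but one have modulus at most $2\sqrt{\Delta-1}$.

**Theorem 5.2.** *(Alignment staircase). For $L$-layer MPNNs and every label, the following hold.*

1. *On the SBM with $s\le p\lesssim s$, $np/\log n\to\infty$ and $(np)^L=n^{c+o(1)}$, we have $\mathrm{KTA}^*\to\kappa_{k_{\rm exp}}$.*
2. *On Ramanujan graphs of fixed degree $\Delta\ge3$ with $(\Delta-1)^L=n^{c+o(1)}$, we have $\mathrm{KTA}^*\to\kappa_{k_{\rm exp}}$.*
3. *On any graphs whose $L$-hop balls all have size $n^{c+o(1)}$, every limit point of $\mathrm{KTA}^*$ lies in $[\kappa_{k_{\rm grid}},\kappa_{k_{\rm exp}}]$. On periodic grids of fixed dimension, the limit is $\kappa_{k_{\rm grid}}$.*

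*In cases 1 and 2 the limit is attained without positional encodings. The network consists of a randomized node-wise encoder, $L$ linear propagation steps and a node-wise polynomial. On the SBM it also drops some same-type edges at random.*

On these expanders, degree $j$ therefore becomes available at $c=2a-1/j$. The steps accumulate at $c=2a$, where one receptive field holds about $\varepsilon^{-2}$ nodes.

*Table 1.* Limit of $\mathrm{KTA}^*$ for the majority label with $a=2/5$, with the degree $k$ in parentheses. On an SBM with $np=n^{0.17}$, the columns correspond to depths $1$ to $5$. Accuracy tends to one in every cell.

| $c$ | 0.17 | 0.34 | 0.51 | 0.68 | 0.85 |
|---|---|---|---|---|---|
| SBM, Ramanujan | 0.750 (1) | 0.750 (2) | 0.859 (3) | 0.925 (8) | 1 |
| Grid | 0.750 (1) | 0.750 (1) | 0.750 (1) | 0.750 (2) | 1 |

### 5.3. Q3: Impact of Design Choices

> **Key Takeaway:** Passing a step requires changing the receptive fields or applying a nonlinearity after pooling.

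With global attention, $M$ is binomial with mean $n\varepsilon^2$. If this mean diverges, Theorem 4.1 gives $\mathrm{KTA}^*\to1$. The same limit is reached if KTA is measured after a nonlinear head on the pooled types, because their mean determines $T$ asymptotically. Sparse attention and fixed rewiring are covered by Theorem 4.1, which does not require the sets $B_u$ to be balls. Table 1 shows that rewiring a grid into an expander can help even when the receptive fields keep their size.

In contrast, local attention and interleaved MLPs leave $B_u$ unchanged. They may bring a trained model closer to the maximum, but they cannot exceed it.

## 6. Related Works

**Limits of Message Passing** Pooled local functions go back to the diameter-limited perceptrons of Minsky & Papert (1969), who also introduced the reduction to a univariate polynomial. Loukas (2020) proved worst-case depth and width bounds for MPNNs. Closest to our question, Di Giovanni et al. (2024) bounded how strongly a pooled MPNN can mix a pair of nodes, in terms of depth and weight norms. Adam-Day et al. (2023) proved zero-one laws for fixed networks on random graphs. For node classification, Kothapalli et al. (2023) studied obstacles to neural collapse, Rubin et al. (2025) bounded signal-to-noise ratios, and Baranwal (2026) analyzed the value of depth. We treat graph-level interactions of every order, place no bound on the weights, and obtain the exact limiting value.

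**Alignment and Thresholds** Wen et al. (2026) analyze how initialization affects signal learning in a two-layer GCN, but do not bound the attainable KTA. Polynomial staircases are known for kernel regression, where sample size sets the degree (Ghorbani et al., 2021). Our proofs borrow several ideas. The covers are those of Kahn & Kalai (2007), and their dual spread measures are due to Talagrand (2010). Lemma A.2(i) is an elementary bounded-size form of the expectation threshold theorem (Park & Pham, 2024). Our estimators are incomplete U-statistics (Blom, 1976), and Lemma A.4 is in the spirit of the variance bounds of Bhattacharyya (1946). We also use color coding (Alon et al., 1995) and non-backtracking walks on Ramanujan graphs, as in Lubetzky & Peres (2016).

## 7. Conclusion

We determined how high KTA can rise for pooled GNNs in a signal-noise model with varying margins. A collision number fixes the answer, and it produces a staircase in depth that accuracy does not show. Our results describe the best weights, and we do not claim that gradient descent finds them or that the staircase explains any particular benchmark. The value of the maximum inside the transition windows remains open.

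## Impact Statement

This work is theoretical. It may help practitioners separate architectural limits from training failures when they interpret alignment scores.

## A. Proofs

Appendix A.1 reduces KTA to a projection and relates collisions to covers. Appendix A.2 shows that a light cover excludes high degrees, and Appendix A.3 deduces the collision law. Appendix A.4 treats the graph families.

**Mathematical Notations** Put $q=\varepsilon^2\le1/4$. Let $\mathcal Z$ be the linear space of scalar representations, which contains the constants. Let $P$ be the $L^2$ projection onto its closure.

A set of nodes is *visible* if it lies in some $B_u$. For $j\ge1$, a *$j$-cover* is a family $\mathcal A$ of nonempty sets such that every visible $j$-set contains a member of $\mathcal A$. The *weight* of a family is $\sum_{A\in\mathcal A}q^{|A|}$, and $w_j$ is the least weight of a $j$-cover. The visible $j$-sets form a cover, so

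$$w_j\le q^j\,\#\{\text{visible $j$-sets}\}\le nq^j\max_u|B_u|^j.\tag{4}$$

We write $\mathrm{Le}_j$ for the Legendre polynomial of degree $j$.

### A.1. Preliminary Lemmas

**Lemma A.1.** $\mathrm{KTA}^*(\mathbf Y)=\|\mathrm{Cov}\,P\mathbf Y\|_F/\|\mathrm{Cov}\,\mathbf Y\|_F$.

*Proof.* Center all variables, and put $K_{\mathbf Z}=\sum_iZ_i\otimes Z_i\in L^2\otimes L^2$. Then $\langle K_{\mathbf Z},K_{\mathbf Y}\rangle=\|\mathrm{Cov}(\mathbf Z,\mathbf Y)\|_F^2$, and the norm of $K_{\mathbf Z}$ is $\|\mathrm{Cov}\,\mathbf Z\|_F$. Since $\mathrm{Cov}(\mathbf Z,\mathbf Y)=\mathrm{Cov}(\mathbf Z,P\mathbf Y)$, Cauchy–Schwarz gives the upper bound. If $P\mathbf Y\ne0$, the bound is approached as $\mathbf Z\to P\mathbf Y$. □

**Lemma A.2.** *For every $j\ge1$:*

*(i)* $\;\dfrac{w_j}{w_j+4^j}\le\Pr(M\ge j)\le1-e^{-2w_j}$.

*(ii) If $w_j>0$, some $Z\in\mathcal Z$ satisfies $\mathbb E[Z\mid T]=T^j$ and $\|Z-T^j\|_2^2\le4^j/w_j$.*

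*Proof.* The event $M\ge j$ says that $U$ contains a visible $j$-set. If $w_j=0$ there is no such set, so assume $w_j>0$.

Let $\mathcal A$ be a lightest cover. If $U$ contains no member of $\mathcal A$, then $M<j$. Decreasing events are positively correlated under a product measure (Harris's inequality), so

$$\Pr(M<j)\ge\prod_{A\in\mathcal A}(1-q^{|A|})\ge e^{-2w_j}.$$

Next, assign numbers $\lambda_S\ge0$ to the visible $j$-sets so as to maximize $\Lambda=\sum_S\lambda_S$, subject to

$$\sum_{S\supseteq A}\lambda_S\le q^{|A|}\quad\text{for all }A\neq\emptyset.$$

At a maximizer, every visible $j$-set contains a set $A$ whose constraint is tight. The tight sets thus form a cover. Each $S$ has $2^j$ subsets, so summing the tight constraints gives $w_j\le2^j\Lambda$. The constraints also give

$$\sum_{S\cap S'\ne\emptyset}\lambda_S\lambda_{S'}q^{-|S\cap S'|}\le\sum_S\lambda_S\sum_{\emptyset\ne A\subseteq S}q^{-|A|}\sum_{S'\supseteq A}\lambda_{S'}\le2^j\Lambda.\tag{5}$$

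Let $X=q^{-j}\sum_S\lambda_S\mathbb 1(S\subseteq U)$. Then $\mathbb EX=\Lambda$, and $\mathbb EX^2\le\Lambda^2+2^j\Lambda$ by (5). Hence

$$\Pr(M\ge j)\ge\Pr(X>0)\ge\frac{\Lambda}{\Lambda+2^j}\ge\frac{w_j}{w_j+4^j}.$$

For (ii), take $Z=(\Lambda\varepsilon^j)^{-1}\sum_S\lambda_S\prod_{v\in S}z_v$. It lies in $\mathcal Z$ and has conditional mean $T^j$. Given $T$, the products over $S$ and $S'$ are uncorrelated if the sets are disjoint. Otherwise their covariance is at most $q^{j-|S\cap S'|}$. By (5), $\mathrm{Var}(Z\mid T)\le2^j/\Lambda\le4^j/w_j$. □

A visible set may contain several members of a cover. The next lemma corrects this overcounting at little cost.

**Lemma A.3.** *There are numbers $g_A$, indexed by the sets with $1\le|A|\le j$, such that $\sum_{A\subseteq S}g_A=1$ for every visible $j$-set $S$, and*

$$\sum_Ag_A^2q^{|A|}\lesssim w_j(1+w_j)^{j-1}.$$

*The constant depends only on $j$.*

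*Proof.* Let $\mathcal A$ be a lightest cover. Its members have size at most $j$, since larger ones could be removed. For a nonempty set $I$, replacing all members that contain $I$ by $I$ itself yields another cover. Therefore

$$\sum_{A\in\mathcal A,\ A\supseteq I}q^{|A|-|I|}\le1.\tag{6}$$

For $I=\emptyset$ the same sum equals $w_j$.

Let $H(S)$ indicate that $S$ contains a member of $\mathcal A$, and set $g_A=\sum_{I\subseteq A}(-1)^{|A\setminus I|}H(I)$. Since $H(\emptyset)=0$, Möbius inversion gives the first claim. Also $|g_A|\le2^j$. If some $v\in A$ lies in no member of $\mathcal A$ contained in $A$, the terms $I$ and $I\cup\{v\}$ cancel. So $g_A=0$ unless $A$ is a union of members, and then at most $j$ members suffice.

Let $\mathcal U_i$ be the family of unions of $i$ members that have size at most $j$. The weight of $\mathcal U_1$ is $w_j$. For $W\in\mathcal U_i$, grouping the members $A$ by $I=A\cap W$ and using (6) gives

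$$\sum_{A\in\mathcal A}q^{|W\cup A|}\le q^{|W|}(2^j+w_j).$$

Hence $\mathcal U_i$ has weight at most $w_j(2^j+w_j)^{i-1}$. Summing over $i\le j$ proves the second claim. □

### A.2. Derivative Analysis

**Lemma A.4.** *Let $\chi$ be smooth with compact support in $(-1,1)$, and let $Z\in\mathcal Z$ depend only on the types. Then*

$$\big|\mathbb E[\chi^{(j)}(T)Z]\big|^2\lesssim w_j(1+w_j)^{j-1}\,\mathbb E\,\mathrm{Var}(Z\mid T).$$

*The constant depends only on $j$ and $\chi$.*

*Proof.* Write $Z$ as a multilinear polynomial in $\mathbf z$. All its monomials are indexed by visible sets. Let $Z_A(m)$ be the mixed partial derivative in the variables of $A$, evaluated at $(m,\dots,m)$. It vanishes unless $A$ is visible.

Taylor's formula reads $Z=\sum_AZ_A(m)\prod_{v\in A}(z_v-m)$. Taking $m=\varepsilon T$ gives

$$\mathbb E[Z\mid T]=Z_\emptyset(m),\qquad\mathrm{Var}(Z\mid T)=\sum_{A\ne\emptyset}(1-m^2)^{|A|}Z_A(m)^2.\tag{7}$$

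By the chain rule, $Z_A^{(i)}/i!$ is the sum of $Z_S$ over all $S\supseteq A$ with $|S|=|A|+i$. Lemma A.3 therefore gives the exact identity

$$\frac{Z_\emptyset^{(j)}}{j!}=\sum_{|S|=j}Z_S=\sum_{|S|=j}Z_S\sum_{A\subseteq S}g_A=\sum_Ag_A\frac{Z_A^{(j-|A|)}}{(j-|A|)!}.\tag{8}$$

Since $T$ is uniform, integration by parts gives $\mathbb E[\chi^{(i)}(T)h(\varepsilon T)]=(-\varepsilon)^i\,\mathbb E[\chi(T)h^{(i)}(\varepsilon T)]$ for every polynomial $h$. Applying this to both sides of (8),

$$\mathbb E[\chi^{(j)}(T)Z]=\sum_A\frac{j!}{(j-|A|)!}\,g_A(-\varepsilon)^{|A|}\,\mathbb E\big[\chi^{(j-|A|)}(T)Z_A(\varepsilon T)\big].$$

By Cauchy–Schwarz, the square of this quantity is at most a constant times

$$\Big(\sum_Ag_A^2q^{|A|}\Big)\sum_{1\le|A|\le j}\mathbb E\,Z_A(\varepsilon T)^2.$$

Lemma A.3 bounds the first factor. Equation (7) bounds the second, because $1-m^2\ge3/4$. □

**Lemma A.5.** *Allow the receptive fields to depend on $\omega$. If $w_{k+1}\to0$ in probability, then $\limsup\mathrm{KTA}^*(\mathbf Y)\le\kappa_k(\mathbf Y)$.*

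*Proof.* Put $j=k+1$, take $Z\in\mathcal Z$, and condition on $\omega$. Use Lemma A.4 when $w_j\le1$ and Cauchy–Schwarz otherwise. This gives

$$\big|\mathbb E[\chi^{(j)}(T)Z\mid\omega]\big|^2\lesssim\min(1,w_j)\,\mathbb E[Z^2\mid\omega].$$

Taking square roots and applying Cauchy–Schwarz in $\omega$ yields $\|P\chi^{(j)}(T)\|_2^2\lesssim\mathbb E\min(1,w_j)\to0$.

A function of $T$ that is orthogonal to every $\chi^{(j)}$ has vanishing $j$-th distributional derivative, so it is a polynomial of degree at most $k$. The functions $\chi^{(j)}$ are thus dense in the orthogonal complement of these polynomials. Since $P$ is a contraction, $\|P(\mathbf Y-\Pi_k\mathbf Y)\|_2\to0$.

Finally, $\mathrm{Cov}\,P\Pi_k\mathbf Y\preceq\mathrm{Cov}\,\Pi_k\mathbf Y$, and the Frobenius norm is monotone on positive semidefinite matrices. Lemma A.1 completes the proof. □

### A.3. Collisions versus Alignment

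*Proof of Theorem 4.1.* (1) For $1\le j\le k$, Lemma A.2(i) gives $w_j\to\infty$. By Lemma A.2(ii), $T,\dots,T^k$ are approximated in $L^2$ by elements of $\mathcal Z$. So there are representations with $\|\mathbf Z-\Pi_k\mathbf Y\|_2\to0$. If $\kappa_k>0$, their KTA tends to $\mathrm{KTA}(\Pi_k\mathbf Y,\mathbf Y)=\kappa_k$. If $\kappa_k=0$, there is nothing to prove.

(2) Lemma A.2(i) gives $w_{k+1}\to0$, and Lemma A.5 applies.

(3) Sufficiency follows from (1) and (2). For necessity, first take the label $\mathrm{Le}_{k+1}(T)$, for which $\kappa_k=0$. Suppose $w_{k+1}$ is bounded away from zero along a subsequence. Then Lemma A.2(ii) gives representations of bounded variance whose covariance with the label is $\mathbb E[T^{k+1}\mathrm{Le}_{k+1}(T)]\ne0$. This contradicts $\mathrm{KTA}^*\to0$. Hence $w_{k+1}\to0$ and $\Pr(M>k)\to0$.

If $k\ge1$, take next the label $\mathrm{Le}_k(T)$, for which $\kappa_k=1$. By Lemma A.1, there are $Z\in\mathcal Z$ with $\|Z-\mathrm{Le}_k(T)\|_2\to0$. Averaging over $\omega$, we may assume that they depend only on the types. They satisfy $\mathbb E\,\mathrm{Var}(Z\mid T)\to0$. If $w_k$ were bounded along a subsequence, Lemma A.4 would give $\mathbb E[\chi^{(k)}(T)\mathrm{Le}_k(T)]=0$ for every $\chi$. This is false when $\int\chi\ne0$. Hence $w_k\to\infty$ and $\Pr(M\ge k)\to1$. □

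*Proof of Corollary 5.1.* (1) We have $\Pr(M=0)\ge(1-q)^n\ge e^{-2nq}$, so $nq\to\infty$. Thus $(n\varepsilon)^{-1}\sum_vz_v\to T$ in $L^2$. A linear classifier on this scalar can realize any partition into intervals.

(2) Put $\beta_i=4^{-i}\binom{2i}{i}$. We use the standard identities

$$\mathrm{Le}_{2i}(0)=(-1)^i\beta_i,\qquad(2\ell+1)\mathrm{Le}_\ell=\mathrm{Le}_{\ell+1}'-\mathrm{Le}_{\ell-1}',\qquad\mathbb E\,\mathrm{Le}_\ell(T)^2=\frac1{2\ell+1},$$

together with $\mathrm{Le}_\ell(1)=1$. The even components of $\mathrm{sign}(T)$ vanish. The component of degree $2i-1$ has squared norm

$$\frac{(\beta_{i-1}+\beta_i)^2}{4i-1}=\beta_{i-1}^2-\beta_i^2,$$

because $\beta_i=\beta_{i-1}(2i-1)/(2i)$. The sum telescopes to $1-\beta_{\lceil k/2\rceil}^2$.

(3) Here $\mathrm{Cov}\,\mathbf Y=(\mathbf I-\mathbf J/C)/C$, with Frobenius norm $\sqrt{C-1}/C$. The matrix $\mathrm{Cov}\,\Pi_k\mathbf Y$ has rank at most $k$ and eigenvalues at most $1/C$, which gives the bound. For $k=1$ it equals $3\mathbf t\mathbf t^\top/C^2$, where $\mathbf t$ lists the midpoints of the intervals. Its norm is then $(1-C^{-2})/C$.

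(4) The outputs of linear probes are exactly the elements of $\mathcal Z$. So the best $R^2$ is $\mathrm{Var}(PY')/\mathrm{Var}(Y')=\mathrm{KTA}^*(Y')$, and Theorem 4.1 applies. □

### A.4. The Staircase on Specific Graphs

We first describe the network. Let $\mathbf Q$ be a nonnegative matrix with unit row sums. Give each node an independent uniform color in $\{1,\dots,j\}$. Define $j$ channels by $x_v^{(i)}=jz_v\mathbb 1(v\text{ has color }i)$, and set

$$Z_j=\frac1{n\varepsilon^j}\sum_{u\in V}\prod_{i=1}^j(\mathbf Q\mathbf x^{(i)})_u.\tag{9}$$

**Lemma A.6.** *Let $\mathbf Q$ be fixed, $\mathbf R=\mathbf Q\mathbf Q^\top$, and $r_i=n^{-2}\sum_{u,v}R_{uv}^i$. Then*

$$\|Z_j-T^j\|_2^2\lesssim\max_uR_{uu}+\sum_{i=1}^jq^{-i}r_i.$$

*Proof.* Expanding (9) gives $\varepsilon^jZ_j=\sum_{\mathbf v\in V^j}\theta(\mathbf v)\prod_ix_{v_i}^{(i)}$, where $\theta(\mathbf v)=n^{-1}\sum_u\prod_iQ_{uv_i}$ is a probability measure.

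A product vanishes if it uses one node in two channels. Tuples with a repeated node have $\theta$-mass at most $j^2\max_uR_{uu}$. Hence $\mathbb E[Z_j\mid T]=(1-\delta)T^j$ with $0\le\delta\le j^2\max_uR_{uu}$.

Now consider two tuples that agree in exactly $i$ positions. The conditional mean of their joint product is either $0$ or $j^i(\varepsilon T)^{2(j-i)}$. The $\theta\otimes\theta$-mass of the pairs that agree in $i$ specified positions is $r_i$. So

$$\mathbb E[Z_j^2\mid T]\le T^{2j}+\sum_{i=1}^j\binom jij^iq^{-i}r_i.$$

Expanding $(Z_j-T^j)^2$ finishes the proof. □

*Proof of Theorem 5.2.* **Upper bounds.** Only $c<2a$ needs an argument. If all receptive fields have size at most $n^{c+o(1)}$, then (4) gives $w_j\le n^{1-j(2a-c)+o(1)}$. This tends to zero for $j=k_{\rm exp}+1$, so Lemma A.5 applies. This covers case 2 and the general bound in case 3.

On a periodic grid, the nodes of a visible set are within distance $2L$ of each other. Balls of radius $2L$ are at most a constant times larger than balls of radius $L$. So there are at most $n^{1+c(j-1)+o(1)}$ visible $j$-sets, and $w_j\le n^{1-c-j(2a-c)+o(1)}$. This tends to zero for $j=k_{\rm grid}+1$.

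On the SBM, generate the edges by comparing independent uniform variables $\eta_{uv}$ with $p$ or $s$, and add these variables to $\omega$. The graph $G^+=\{uv:\eta_{uv}<p\}$ contains the sampled graph and is independent of $(T,\mathbf z)$. Given $\omega$, each node's state depends only on the types in its $L$-hop ball in $G^+$.

With probability tending to one, $G^+$ has maximum degree at most $2np$. The assumptions imply $L=o(\log n)$, so its balls then have size at most $2(2np)^L=n^{c+o(1)}$. Lemma A.5 applies again.

**Lower bounds.** As in the proof of Theorem 4.1(1), it suffices to show $Z_j\to T^j$ in $L^2$ for every fixed $j$ up to the claimed degree. When that degree is infinite, we also use $\kappa_k\to1$.

*Case 3.* Let row $u$ of $\mathbf Q$ be uniform on $B_u$. Graph distance is symmetric, so the column sums of $\mathbf Q$ are at most $n^{o(1)}$. Hence $\mathbf R$ has row sums at most $n^{o(1)}$ and entries at most $n^{-c+o(1)}$. It follows that

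$$q^{-i}r_i\le n^{-(1-c)+i(2a-c)+o(1)}.$$

This tends to zero for $i\le k_{\rm grid}$, and Lemma A.6 applies.

*Cases 1 and 2.* We will choose $\mathbf Q$ so that

$$\sum_vR_{uv}\lesssim1,\qquad R_{uv}\lesssim\frac1n+|E_{uv}|,\qquad\|\mathbf E\|\le n^{-c+o(1)}\tag{10}$$

for some matrix $\mathbf E$. These bounds give $\max_uR_{uu}\to0$ and $q^{-1}r_1\lesssim n^{2a-1}\to0$. For $i\ge2$, we have $\sum_{u,v}|E_{uv}|^i\le\|\mathbf E\|^{i-2}\|\mathbf E\|_F^2\le n\|\mathbf E\|^i$. Therefore

$$q^{-i}r_i\lesssim n^{-i(1-2a)}+n^{-1+i(2a-c)+o(1)}.$$

This tends to zero for $i\le k_{\rm exp}$, as required. It remains to establish (10).

On a Ramanujan graph with adjacency matrix $\mathbf A$, put $b=\Delta-1$. The matrices that count non-backtracking walks satisfy

$$\mathbf A_1=\mathbf A,\qquad\mathbf A_2=\mathbf A^2-\Delta\mathbf I,\qquad\mathbf A_{\ell+1}=\mathbf A\mathbf A_\ell-b\mathbf A_{\ell-1}\quad(\ell\ge2).$$

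So $\mathbf Q=\mathbf A_L/(\Delta b^{L-1})$ is symmetric and stochastic, and $L$ linear layers compute it. The recurrence gives

$$\mathbf A_L=b^{L/2}\big(\mathsf U_L-b^{-1}\mathsf U_{L-2}\big)\big(\mathbf A/(2\sqrt b)\big),$$

where $\mathsf U_\ell$ is the Chebyshev polynomial of the second kind. Since $|\mathsf U_\ell|\le\ell+1$ on $[-1,1]$, we get $\|\mathbf Q-\mathbf J/n\|\le2(L+1)b^{-L/2}$. Thus (10) holds with $\mathbf E=(\mathbf Q-\mathbf J/n)^2$.

On the SBM, keep each same-type edge independently with probability $s/p$, and keep all other edges. This needs no extra layer, since each node sees its neighbors' types in the first one. Given the types, every pair is now joined independently with probability $s$. The resulting graph is therefore independent of $(T,\mathbf z)$, and we may apply Lemma A.6 conditionally on it.

Let $\mathbf A$ and $\mathbf D$ be its adjacency and degree matrices. Take $\mathbf Q=(\mathbf D^{-1}\mathbf A)^L$, with isolated nodes keeping their own value. Lei & Rinaldo (2015, Theorem 5.2) show that, if $ns\ge\log n$, then for every fixed $\gamma>0$ we have $\|\mathbf A-\mathbb E\mathbf A\|\le C_\gamma\sqrt{ns}$ with probability at least $1-n^{-\gamma}$. By Chernoff's bound, all degrees lie in $[ns/2,2ns]$ with probability at least $1-n^{-\gamma}$ for large $n$.

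On these two events, $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ is within $O((ns)^{-1/2})$ of a rank-one matrix in spectral norm. Its top eigenvalue is $1$, so all others are $O((ns)^{-1/2})$ in modulus. Consequently $\mathbf Q^2=\mathbf 1\boldsymbol\pi^\top+\mathbf E$, where $\pi_v=D_{vv}/\mathrm{tr}\,\mathbf D\le4/n$ and

$$\|\mathbf E\|\le2\big(O(1)/(ns)\big)^L=n^{-c+o(1)}.$$

Reversibility gives $Q_{vw}=Q_{wv}D_{ww}/D_{vv}\le4Q_{wv}$. Hence $\mathbf R\le4\mathbf Q^2$ entrywise, which proves (10).

Finally, $|Z_j|\le(j/\varepsilon)^j$ always holds. Choosing $\gamma>2aj$ makes the contribution of the exceptional events to $\|Z_j-T^j\|_2^2$ tend to zero. □
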